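\documentclass[12pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ps}{\mathsf{p}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\top}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{A Short Proof of the Low- and High-Rate Sampling and Distortion
Tradeoffs for Gaussian Bandlimited Periodic Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A periodic signal with i.i.d.\ Gaussian Fourier coefficients on $N$
consecutive positive harmonics is sent through a passive filter and sampled
$M$ times in white Gaussian noise. Mohammadi and Marvasti showed that the
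filter never helps. They also found the least mean and variance of the
reconstruction distortion, with optimal sampling times, for $M\le N$ and for
rates above the Nyquist rate. We give a short, self-contained proof of these
results, including both of their general lower bounds and the conditions for
equality, and we correct a factor of two in the variance. The proof rests on
Gram--Schmidt orthogonalization and the expansion of one square. It uses no
matrix inverses, eigenvalues or convex trace inequalities.
\end{abstract}

\section{Introduction}
Finitely many noisy samples cannot determine a Gaussian signal exactly. The
designer of a sampler can only keep the error small, by deciding when to sample
and how to filter beforehand. For bandlimited periodic signals with a flat
spectrum, Mohammadi and Marvasti \cite{MM} solved this design problem at low
and at high sampling rates. Their low-rate answer is linear in the number of
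samples. This suggests that it should follow from a limit on what a
\emph{single} observation can achieve. We show that it does, and that the same
reasoning explains why a filter is of no use.

\textbf{System Model:} The signal has period $T$ and occupies the harmonics
$N_1,\dots,N_2$, where $N_1\ge1$. With $N=N_2-N_1+1$, it has $2N$ real Fourier
coefficients, which are i.i.d.\ centered Gaussian variables. It passes through
a filter of gain at most one and is observed in white Gaussian noise at $M$
times fixed in advance. The distortion is the squared error averaged over a
period.

\textbf{Overview of Main Results:} We prove the following statements for both
the mean and the variance of the distortion.
\begin{itemize}
\item For every choice of sampling times, it is optimal to use no filter.
\item For $M\le N$, any $M$ distinct points of the grid of spacing $T/N$ are
optimal.
\item For $M\ge2N$, uniform sampling is optimal if $M$ divides none of the
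integers from $2N_1$ to $2N_2$. This covers every rate above the Nyquist rate,
\emph{i.e.,} every $M>2N_2$.
\end{itemize}
Together with the optimal values, the interpolation formulas and two lower
bounds valid for all $M$, these are Theorems 2--4 and Lemmas 1--2 of
\cite{MM}. Our contribution is the proof. The supplementary results of
\cite{MM}, such as its upper bound for $N<M\le2N$, are not revisited.

\textbf{Proof technique:} In \cite{MM}, the mean and the variance are each
written in two ways as traces of negative powers of matrices. The filter is
removed by operator monotonicity or Klein's inequality, and the traces are
bounded by a theorem from majorization theory. We never form these matrices.
Orthonormalizing the observations one at a time gives both the filter theorem
and the low-rate bound, with Bessel's inequality as the only estimate. The
high-rate bound says that a certain square has nonnegative expectation.

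\textbf{Related works:} The results of \cite{MM} were extended to several
corrupted copies of a signal in \cite{MFM}. Similar bounds for other linear
models are usually proved through eigenvalues. A bound of the same shape as the
low-rate bound on the mean is derived in \cite[Eq.~(12)]{OYO} from Weyl's
inequalities. The high-rate bound is a Bayesian counterpart of the optimality
of tight frames \cite{GKK,CRW}. The spectral approach can be applied to the
present problem too, using the singular value decomposition, monotonicity of
singular values and Jensen's inequality. The proof below needs none of the
three.

The devices that we combine are classical. Orthonormalized observations are the
innovations of linear estimation \cite{Kailath}. The enlargement of a
contraction to an orthogonal matrix is the dilation of Halmos \cite{Halmos}.
Our high-rate argument is the Gaussian case of the proof of the van Trees
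inequality \cite{GL}. That the conditional mean also minimizes the variance of
the distortion was observed in \cite[Appendix~A]{MM}. We prove what we need of
each of these.

\textbf{Organization of the Paper:} Section~\ref{sec:def} sets up the problem
and Section~\ref{sec:overview} explains the ideas. Section~\ref{sec:main}
states the results, and Section~\ref{sec:ext} adds a family of optimal sampling
sets. Complete proofs occupy the two appendices.

\section{Problem Definition}\label{sec:def}
Let $\omega_0=2\pi/T$, let $1\le N_1\le N_2$ be integers, and let
\[
S(t)=\sum_{\ell=N_1}^{N_2}\big[A_\ell\cos(\ell\omega_0t)
+B_\ell\sin(\ell\omega_0t)\big],
\]
where the coefficients are independent $\mathcal N(0,\ps)$ variables, $\ps>0$.
A real LTI filter $H$ turns $S$ into $\tilde S$. The filter is \emph{passive}:
$|H(\ell\omega_0)|\le1$ for $N_1\le\ell\le N_2$. For fixed
$t_1,\dots,t_M\in[0,T)$ we observe $Y_i=\tilde S(t_i)+Z_i$, where the $Z_i$ are
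$\mathcal N(0,\sigma^2)$ variables, $\sigma>0$, independent of each other and
of $S$. A reconstruction $\hat S$ is any square-integrable signal depending
measurably on the observations. Its distortion is
\[
\frac1T\int_0^T|S(t)-\hat S(t)|^2\,dt .
\]
For a given filter and given times, $\D$ and $\V$ denote the least mean and the
least variance of the distortion over all reconstructions.\footnote{A
distortion of infinite mean is assigned infinite variance.} Both are attained
by the conditional mean (Appendix~\ref{app:est}). Their minima over filters and
times are $\D_{\min}$ and $\V_{\min}$. We write $\rho=N\ps/\sigma^2$ for the
signal-to-noise ratio, and
\begin{equation}\label{eq:kernel}
\kappa(t)=\sum_{\ell=N_1}^{N_2}\cos(\ell\omega_0t)
=\cos\frac{(N_1+N_2)\omega_0t}{2}\cdot
\frac{\sin(N\omega_0t/2)}{\sin(\omega_0t/2)} .
\end{equation}
The second form is the real part of a geometric sum, and is read as $N$ at
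multiples of $T$.

\section{Overview of Proof Techniques}\label{sec:overview}
Scale the Fourier coefficients to unit variance, and let $C$ be the covariance
matrix of the error in estimating them. Up to constants, $\D$ and $\V$ are
$\tr C$ and $\tr C^2$. Before any sample is taken, both traces equal $2N$.

\emph{Removing the filter:} One linear observation, even a noiseless one,
lowers each trace by at most one. Now add $2N$ auxiliary coefficients, which
put back the power that the filter took out. The result is the unfiltered
problem together with $2N$ unobserved coordinates, so each trace is $2N$ above
its unfiltered value. Revealing the auxiliary coefficients brings back the
filtered problem, and lowers each trace by at most $2N$.

\emph{Low rates:} Each sample contains fresh noise, which makes up at least a
fraction $1/(1+\rho)$ of the variance of its innovation. For this reason it
lowers $\tr C^q$, $q=1,2$, by at most $1-(1+\rho)^{-q}$.

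\emph{High rates:} An explicit vector $u$, made of the signal and the noise, is
independent of all the samples. Subtracting an estimate from the signal cannot
change its correlation with $u$, and so the error cannot be small.

\section{Main Results}\label{sec:main}
All statements refer to the model of Section~\ref{sec:def}.\footnote{Our
variances are half of those printed in \cite{MM}, where the factor $\frac12$ in
Parseval's identity is taken out of a variance without being squared. As a
check, for $N=1$ and no samples the distortion $(A_{N_1}^2+B_{N_1}^2)/2$ has
variance $\ps^2$. The optimal designs are unaffected. Our interpolation
formulas are the double sums of \cite{MM}; the closed forms printed after those
sums should be replaced by the ones obtained from \eqref{eq:kernel}.}

\begin{theorem}\label{thm:filter}
For any $M$ and any sampling times, the filter $H\equiv1$ minimizes both $\D$
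and $\V$ among passive filters.
\end{theorem}
The proof is in Appendix~\ref{app:filter}.

\subsection{Lower bound 1 and low sampling rates}

\begin{lemma}[Lower bound 1]\label{lem:low}
For every $M$, every passive filter and all sampling times,
\begin{equation}\label{eq:low}
\D\ge\frac{\ps}{2}\Big(2N-M+\frac{M}{1+\rho}\Big),\qquad
\V\ge\frac{\ps^2}{2}\Big(2N-M+\frac{M}{(1+\rho)^2}\Big).
\end{equation}
For $H\equiv1$, each bound is an equality if and only if every distance
$|t_i-t_k|$, $i\ne k$, is a nonzero multiple of $T/N$ or an odd multiple of
$T/(2(N_1+N_2))$.
\end{lemma}

\begin{theorem}\label{thm:low}
If $M\le N$, then $\D_{\min}$ and $\V_{\min}$ equal the right-hand sides of
\eqref{eq:low}. Both are attained, with no filter, by any $M$ distinct points
of $\{0,T/N,\dots,(N-1)T/N\}$ and the reconstruction
\[
\hat S(t)=\frac{\ps}{N\ps+\sigma^2}\sum_{i=1}^M\kappa(t-t_i)\,Y_i .
\]
\end{theorem}

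Both are proved in Appendix~\ref{app:low}. As noted in \cite{MM}, if $N$
divides $2N_1-1$, then \eqref{eq:low} is attained for all $M\le2N$. Indeed, $N$
then divides $N_1+N_2$, so the grid together with its translate by
$T/(2(N_1+N_2))$ meets the condition of Lemma~\ref{lem:low}.

\subsection{Lower bound 2 and high sampling rates}

Let $\mathcal K=\{1,\dots,N-1\}\cup\{2N_1,2N_1+1,\dots,2N_2\}$.

\begin{lemma}[Lower bound 2]\label{lem:high}
For every $M\ge1$, every passive filter and all sampling times,
\begin{equation}\label{eq:high}
\D\ge\frac{N\ps}{1+\frac{M}{2N}\rho},\qquad
\V\ge\frac{N\ps^2}{\big(1+\frac{M}{2N}\rho\big)^2}.
\end{equation}
For $H\equiv1$, each bound is an equality if and only if
\begin{equation}\label{eq:sums}
\sum_{i=1}^M e^{jk\omega_0t_i}=0\qquad\text{for all }k\in\mathcal K .
\end{equation}
\end{lemma}

\begin{theorem}\label{thm:high}
Suppose that $M\ge2N$ and that $M$ divides none of $2N_1,2N_1+1,\dots,2N_2$, as
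is the case whenever $M>2N_2$. Then $\D_{\min}$ and $\V_{\min}$ equal the
right-hand sides of \eqref{eq:high}. Both are attained, with no filter, by the
times $t_i=(i-1)T/M$ and the reconstruction
\[
\hat S(t)=\frac{\ps}{M\ps/2+\sigma^2}\sum_{i=1}^M\kappa(t-t_i)\,Y_i .
\]
\end{theorem}
Both are proved in Appendix~\ref{app:high}.

\section{Extension to Two Interleaved Grids}\label{sec:ext}
The hypothesis of Theorem~\ref{thm:high} depends on the position of the band.
Two interleaved grids, as in Kohlenberg's second-order sampling
\cite{Kohlenberg}, give a range of $M$ that does not.

\begin{proposition}\label{prop:grids}
For every $N_1\ge1$ and every even $M\ge4N-2$, both bounds in \eqref{eq:high}
are attained, with no filter, by a union of two uniform grids of $M/2$ points.
\end{proposition}
The proof is in Appendix~\ref{app:grids}.

\appendix
\section*{Appendix}

\section{Estimator for the Mean and Variance of Distortion}\label{app:est}
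Put $n=2N$. Let $\varphi(t)\in\mathbb R^n$ list the functions
$\cos(\ell\omega_0t)$ and $\sin(\ell\omega_0t)$, so that
$S(t)=\sqrt{\ps}\,\varphi(t)\T x$ with $x$ standard Gaussian in $\mathbb R^n$.
Let $\hat x=\E[x\mid Y]$. The error $\eps=x-\hat x$ is centered Gaussian and
independent of $Y$. Call its covariance matrix $C$.

The error of an arbitrary reconstruction is $e+b$, where
$e=\sqrt{\ps}\,\varphi\T\eps$ and $b$ is a signal determined by $Y$. In the
norm of $L^2([0,T],dt/T)$, its distortion is
\[
\|e\|^2+2\langle e,b\rangle+\|b\|^2 .
\]
Given $Y$, the first term is even in $\eps$, the second is odd, and the third
is a nonnegative constant. The second term therefore has mean zero and is
uncorrelated with the first. So the conditional mean and variance of the
distortion are at least $\E\|e\|^2$ and $\Var\|e\|^2$. The same holds
unconditionally, since a variance is at least the average conditional variance.
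Thus $b=0$ is optimal for both criteria. Parseval's identity gives
$\|e\|^2=\frac{\ps}{2}|\eps|^2$, and the Gaussian fourth-moment formula gives
$\Cov(\eps_i^2,\eps_k^2)=2C_{ik}^2$. Hence
\begin{equation}\label{eq:DV}
\D=\frac{\ps}{2}\tr C,\qquad \V=\frac{\ps^2}{2}\tr C^2 .
\end{equation}

\section{Proofs}

\subsection{Problem Representation by Innovations}
Put $y_i=Y_i/\sigma$ and $z_i=Z_i/\sigma$. Then
\[
y=Gx+z,\qquad G=QL,
\]
where $Q$ has rows $(\sqrt{\ps}/\sigma)\varphi(t_i)\T$ and $L$ represents the
filter. On the two coefficients of harmonic $\ell$, the filter acts as
$|H(\ell\omega_0)|$ times a rotation. So $LL\T$ is diagonal with entries in
$[0,1]$, and the rows $g_i\T$ of $G$ satisfy $|g_i|^2\le\rho$. Note also that
$\varphi(t)\T\varphi(s)=\kappa(t-s)$. Thus, when $H\equiv1$ and $\gamma$ is a
scalar,
\begin{equation}\label{eq:interp}
\hat x=\gamma\,G\T y\quad\text{means}\quad
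\hat S(t)=\frac{\gamma\ps}{\sigma^2}\sum_{i=1}^M\kappa(t-t_i)\,Y_i .
\end{equation}

\begin{lemma}\label{lem:GS}
Let $\xi$ be standard Gaussian in $\mathbb R^d$, and consider $m$ linearly
independent centered observations, jointly Gaussian with $\xi$. Let
$\nu_1,\dots,\nu_m$ be their Gram--Schmidt orthonormalization in mean square.
Put $w_i=\E[\nu_i\xi]$ and $c_i=1-|w_i|^2$. Then $c_i\ge0$, the conditional
mean of $\xi$ is $\sum_i\nu_iw_i$, and the error covariance $C$ satisfies
\begin{equation}\label{eq:GS}
\tr C=d-m+\sum_i c_i,\qquad
\tr C^2=d-m+\sum_i c_i^2+\sum_{i\ne k}(w_i\T w_k)^2 .
\end{equation}
In particular, one more such observation lowers each trace by at most $1$.
\end{lemma}

\begin{proof}
The coordinates of $\xi$ are orthonormal, so $c_i\ge0$ is Bessel's inequality
for $\nu_i$. The vector $\xi-\sum_i\nu_iw_i$ is uncorrelated with every
$\nu_k$, hence independent of the observations. It is therefore the estimation
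error, and $C=I-\sum_iw_iw_i\T$. This gives $\tr C=d-\sum_i|w_i|^2$ and
$\tr C^2=d-2\sum_i|w_i|^2+\sum_{i,k}(w_i\T w_k)^2$, which is \eqref{eq:GS}. A
further observation raises $m$ by one, leaves $w_1,\dots,w_m$ unchanged, and
adds only nonnegative terms to the sums in \eqref{eq:GS}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:filter}}\label{app:filter}
Fix the sampling times, and let $C$ and $C_0$ be the error covariances with and
without the filter. Choose a diagonal $J$ with $LL\T+J^2=I$, and a standard
Gaussian $x'\in\mathbb R^n$ independent of $(x,z)$. We estimate $\xi=(x,x')$
from
\[
y_0=Qx_0+z,\qquad x_0=Lx+Jx' .
\]
The rows of $[\,L\ \ J\,]$ are orthonormal, so an orthogonal change of
coordinates takes $\xi$ to a standard Gaussian vector $(x_0,x_1)$. Now $y_0$ is
the unfiltered observation of $x_0$, and $x_1$ is independent of $(x_0,y_0)$.
In these coordinates the error covariance is $\diag(C_0,I_n)$, whose $q$th
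power has trace $\tr C_0^q+n$.

Next observe the $n$ coordinates of $x'$ as well. Since $y_0=y+QJx'$, this
amounts to observing $y$ and $x'$. As $x'$ is independent of $(x,y)$, the error
covariance of $\xi$ becomes $\diag(C,0)$. By Lemma~\ref{lem:GS},
\[
\tr C^q\ge(\tr C_0^q+n)-n=\tr C_0^q,\qquad q=1,2,
\]
and \eqref{eq:DV} finishes the proof.\qed

\subsection{Proof of Lemma \ref{lem:low} and Theorem \ref{thm:low}}
\label{app:low}
Apply Lemma~\ref{lem:GS} to $x$ and $y_1,\dots,y_M$. Here
$\nu_i=(y_i-\pi_i)/s_i$, where $\pi_i$ is the projection of $y_i$ on the span
of the earlier samples, and
\[
s_i^2=\E y_i^2-\E\pi_i^2\le1+\rho .
\]
The noise $z_i$ is independent of $x$ and of $\pi_i$, so $s_i>0$ and
$\E[\nu_iz_i]=1/s_i$. Bessel's inequality for $\nu_i$, with respect to the
coordinates of $x$ together with $z_i$, reads $|w_i|^2+1/s_i^2\le1$. Hence
\[
c_i\ge\frac1{s_i^2}\ge\frac1{1+\rho},
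\]
and \eqref{eq:low} follows from \eqref{eq:GS} and \eqref{eq:DV}.

Equality in either bound forces $s_i^2=1+\rho$ for all $i$. Then every $\pi_i$
vanishes and $\E y_i^2=1+\rho$, that is, $GG\T=\rho I$. Conversely, if
$GG\T=\rho I$, then $\nu_i=y_i/\sqrt{1+\rho}$, the vectors
$w_i=g_i/\sqrt{1+\rho}$ are orthogonal, and $c_i=1/(1+\rho)$. So both bounds
are equalities, and $\hat x=G\T y/(1+\rho)$.

For $H\equiv1$, the condition $GG\T=\rho I$ says that $\kappa(t_i-t_k)=0$ for
$i\ne k$. By \eqref{eq:kernel}, this is the condition in Lemma~\ref{lem:low}.
Distinct points of the grid in Theorem~\ref{thm:low} satisfy it, and
\eqref{eq:interp} gives the reconstruction.\qed

\subsection{Proof of Lemma \ref{lem:high} and Theorem \ref{thm:high}}
\label{app:high}
Let $u=x-G\T z$ and $\delta=n/(n+M\rho)$. Since $\E[uy\T]=G\T-G\T=0$, the
vector $u$ is independent of $y$. Hence $\E[\eps u\T]=\E[xu\T]=I$. Also
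$\E[uu\T]=I+G\T G$, which has trace at most $n+M\rho=n/\delta$. Therefore
\[
0\le\E|\eps-\delta u|^2\le\tr C-2n\delta+n\delta=\tr C-n\delta .
\]
By Cauchy--Schwarz, $\tr C^2\ge\sum_kC_{kk}^2\ge(\tr C)^2/n\ge n\delta^2$. With
\eqref{eq:DV}, this proves \eqref{eq:high}.

Equality in either bound forces $\tr C=n\delta$, hence $\eps=\delta u$, and so
$I=\E[\eps u\T]=\delta(I+G\T G)$. Conversely, if $\delta(I+G\T G)=I$, then
$x-\delta G\T y=\delta u$, which is independent of $y$. So
$\hat x=\delta G\T y$ and $C=\delta I$, and both bounds are equalities.

For $H\equiv1$, the condition $\delta(I+G\T G)=I$ reads
\[
\frac1M\sum_{i=1}^M\varphi(t_i)\varphi(t_i)\T=\frac12I
=\frac1T\int_0^T\varphi(t)\varphi(t)\T dt .
\]
It says that each entry of $\varphi\varphi\T$ has the same average over the
sampling times as over a period. The complex span of these entries is that of
the functions $e^{j(\pm\ell\pm\ell')\omega_0t}$ with
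$N_1\le\ell,\ell'\le N_2$, that is, of $1$ and $e^{\pm jk\omega_0t}$ with
$k\in\mathcal K$. So the condition is equivalent to \eqref{eq:sums}.

For uniform times, the sum in \eqref{eq:sums} vanishes unless $M$ divides $k$.
Under the hypothesis of Theorem~\ref{thm:high}, $M$ divides no element of
$\mathcal K$. Thus both bounds are attained, and \eqref{eq:interp} gives the
reconstruction.\qed

\subsection{Proof of Proposition \ref{prop:grids}}\label{app:grids}
Let $R=M/2\ge2N-1$. None of $1,\dots,N-1$ is a multiple of $R$, and at most one
of the $2N-1$ integers from $2N_1$ to $2N_2$ is. Call it $k_0$, or put $k_0=R$
if there is none. Sample at the $M$ distinct times $iT/R$ and $iT/R+T/(2k_0)$,
$0\le i<R$. The sum in \eqref{eq:sums} is then
\[
\big(1+e^{j\pi k/k_0}\big)\sum_{i=0}^{R-1}e^{j2\pi ki/R}.
\]
The first factor vanishes for $k=k_0$, and the second for every other
$k\in\mathcal K$. Lemma~\ref{lem:high} applies.\qed

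\end{document}
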